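# Towards a Simpler Proof of the Conflict of Attributions in a Coalition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the gap between the attribution of a coalition and the total Shapley value of its members. Zheng, Deng and Zhang showed that this gap consists of the AND-OR interactions that meet the coalition without containing it. We give a simpler proof of their theorem, valid for every model, every coalition, and every split of the output into AND and OR components. We turn marginal contributions into interactions one variable at a time, and observe that a single weighted sum never changes. The proof needs no Möbius inversion, random order, integral, binomial identity, or axiom of the Shapley value.

## 1. Introduction

The Shapley value (Shapley, 1953) explains the output of an AI model by giving a score $\phi(i)$ to each input variable. One often wants a score for a group $S$ of variables as well, such as the tokens of a word. Zheng, Deng and Zhang (2025) defined such a score $\varphi(S)$. Their main theorem computes the **conflict of attributions**, *i.e.*, the difference between $\sum_{i\in S}\phi(i)$ and $\varphi(S)$.

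However, these two quantities are defined in different terms. The Shapley value is a sum of marginal contributions with factorial weights, whereas $\varphi(S)$ is a sum of interactions. The whole difficulty is to pass from one kind of sum to the other. The original proof does so by quoting an inversion theorem and then evaluating two multiple sums of binomial coefficients. Therefore, our task is to make this passage directly from the definitions.

**First, we handle one variable at a time.** With two variables, let $a$ and $b$ be the marginal contributions of the first variable without and with the second. Then
$$\tfrac12a+\tfrac12b=a+\tfrac12(b-a).$$
The left side is the Shapley value, and the right side is an allocation of interactions. With $n$ variables, it is enough to repeat this regrouping $n-1$ times.

**Second, we treat AND and OR interactions together.** Their sum is the AND interaction of one auxiliary function, which has the same Shapley value as the model. The conflict theorem then follows by counting.

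**Contributions.** (1) We prove the conflict theorem at full strength from one invariant, without using any cited result. (2) We show that the same invariant gives the Banzhaf allocation, and also the inversion formula from which the original proof starts. The statements are known, and our contribution is the proof.

## 2. Related works

**Attribution methods.** For AND interactions alone, the equal-sharing formula for the Shapley value is due to Shapley (1953) and Harsanyi (1963). It has several short proofs. One can evaluate the value on unanimity games, or collect coefficients (Shapley, 1953). One can average over random orders (Weber, 1988), in which each interaction is paid to its last member (Derks et al., 2000). One can also integrate the multilinear extension (Owen, 1972), as Uribarri and Matakos (2026, Eq. (2)) recently did. Table 1 lists what each route must establish.

Our recurrence for the weights is also classical. It is the rule of Leibniz's harmonic triangle, and it holds for the weights of every semivalue (Dubey et al., 1981). Domènech et al. (2018) showed that the weights of a semivalue can be recovered from the last weights of its induced semivalues.

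**Interaction.** AND-OR interactions were introduced by Li and Zhang (2023). Up to signs, they are the Möbius and co-Möbius transforms (Grabisch et al., 2000) of the two output components. Our reduction of OR to AND is the familiar self-duality of the Shapley value (see, *e.g.*, Uribarri and Matakos, 2026, Lemma 11), which we reprove. Taking differences one variable at a time is the fast Möbius transform (Yates, 1937; Kennes and Smets, 1990).

The closest earlier argument is Owen's. Our regrouping is a discrete counterpart of the identity $(1-p)a+pb=a+p(b-a)$, which underlies the two expansions of his polynomial. What we add is to update the weights along with the differences, so that no integral or sum remains to be evaluated. We are not aware of an earlier proof by this invariant.

## 3. Algorithm

### 3.1. Preliminaries: AND-OR interactions

Let $N=\{1,\dots,n\}$ index the input variables. For $L\subseteq N$, let $v(L)\in\mathbb R$ be the model output when the variables outside $L$ are masked. The function $v$ is arbitrary, and $v(\emptyset)$ need not vanish.

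**Shapley value.** For integers $t\ge1$ and $r\ge0$, put $w(t,r)=\frac{(t-1)!\,r!}{(t+r)!}$. The Shapley value is
$$\phi(i)=\sum_{T\ni i}w(|T|,n-|T|)\,\big[v(T)-v(T\setminus\{i\})\big].\tag{1}$$
Here and below, $T$ ranges over nonempty subsets of $N$. We have $w(t,0)=1/t$, and
$$w(t,r)=w(t+1,r)+w(t,r+1),\tag{2}$$
because the two terms on the right are $\frac{t}{t+r+1}\,w(t,r)$ and $\frac{r+1}{t+r+1}\,w(t,r)$.

**AND-OR interactions.** Fix any split $v=v_{\rm and}+v_{\rm or}$. This covers every choice of the parameters $\gamma_L$ in the split $v_{\rm and}(L)=\frac12v(L)+\gamma_L$, $v_{\rm or}(L)=\frac12v(L)-\gamma_L$ used by Zheng et al. The interactions are
$$I_{\rm and}(T)=\sum_{L\subseteq T}(-1)^{|T|-|L|}v_{\rm and}(L),\qquad I_{\rm or}(T)=-\sum_{L\subseteq T}(-1)^{|T|-|L|}v_{\rm or}(N\setminus L).\tag{3}$$
We write $J(T)=I_{\rm and}(T)+I_{\rm or}(T)$.

### 3.2. Revisiting attributions one variable at a time

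The following lemma converts marginal contributions into interactions. It uses nothing about the weights except (2).

**Lemma 3.1** (proved in Appendix A). *Let $w$ be any real array satisfying (2). For every $u:2^N\to\mathbb R$ and $i\in N$,*
$$\sum_{T\ni i}w(|T|,n-|T|)\big[u(T)-u(T\setminus\{i\})\big]=\sum_{T\ni i}w(|T|,0)\sum_{L\subseteq T}(-1)^{|T|-|L|}u(L).\tag{4}$$

**How to understand the lemma.** List the marginal contributions of $i$ with their weights, and pick another variable $j$. Pair each entry $a$ whose set omits $j$ with the entry $b$ whose set has $j$ added. Replace $b$ by $b-a$, and compensate by adding the weight of $b$ to the weight of $a$. The weighted sum is unchanged, and (2) gives the new weight. Once every $j\ne i$ has been processed, the entries are the interactions and the weights are $w(|T|,0)$.

**Reformulating attributions.** Applying the lemma to $u(L)=v_{\rm and}(L)-v_{\rm or}(N\setminus L)$ gives both allocation formulas of Zheng et al. Theorems 3.2–3.4 carry the same numbers as in their paper.

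**Theorem 3.2** (Shapley value, proved in Appendix B). *For every $i\in N$, $\ \phi(i)=\sum_{T\ni i}J(T)/|T|$.*

**Theorem 3.3** (Banzhaf value, proved in Appendix B). *For every $i\in N$, the Banzhaf value $B(i)=2^{1-n}\sum_{T\ni i}[v(T)-v(T\setminus\{i\})]$ equals $\sum_{T\ni i}2^{1-|T|}J(T)$.*

*Table 1. What each route must establish to connect (1) with the interactions.*

| Route | Ingredients |
|---|---|
| Zheng et al. (2025) | Inversion for AND and OR (quoted); two rearranged multiple sums; $\sum_k\binom{n-1-\ell}{k}\big/\binom{n-1}{\ell+k}=\frac n{\ell+1}$ (used without proof) |
| Unanimity games | Möbius inversion; efficiency, symmetry and the null-player property of (1) |
| Random orders | Möbius inversion; a count of the orders with given predecessors of $i$; the probability that $i$ is last in $T$ |
| Multilinear extension | Equality of two expansions of a polynomial; the Beta integral |
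| Collecting coefficients | A rearranged double sum; $\sum_k(-1)^k\binom rk\frac1{t+k}=w(t,r)$ |
| **This paper** | **One two-term regrouping, justified by (2)** |

The four classical routes are short once their ingredients are granted. Those ingredients need proofs of their own, and each route also needs a duality step or a second pass for OR interactions. In comparison, (2) is the addition of two fractions. Moreover, Möbius inversion is only the opening step of the first three routes, and it already follows from Lemma 3.1 with weights $0$ and $1$ (Appendix D). Our argument does no more work for the Shapley weights than for that case.

### 3.3. Attribution value for a coalition

Zheng et al. give a coalition $S$ a proportional share of each interaction that contains it:
$$\varphi(S)=\sum_{T\supseteq S}\frac{|S|}{|T|}\,J(T).\tag{5}$$
Their theorem concerns this score. In general, it differs from the Shapley value obtained by merging $S$ into one variable.

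### 3.4. Explaining the conflict of attributions

**Theorem 3.4** (Main theorem, proved in Appendix C). *For every $v$, every split $v=v_{\rm and}+v_{\rm or}$, and every $S\subseteq N$,*
$$\sum_{i\in S}\phi(i)=\phi_{\rm shared}(S)+\phi_{\rm conflict}(S),$$
*where $\phi_{\rm shared}(S)=\varphi(S)$ and*
$$\phi_{\rm conflict}(S)=\sum_{T:\ \emptyset\ne T\cap S\ne S}\frac{|T\cap S|}{|T|}\big[I_{\rm and}(T)+I_{\rm or}(T)\big].$$

Thus, an interaction contributes to the conflict only if it includes one member of $S$ and leaves out another. The next corollary collects the related statements 3.5–3.8 of Zheng et al.

**Corollary 3.5** (proved in Appendix D). *Let $S\subseteq N$.*

1. *For $i\in S$, $\ \phi(i)=\varphi(S)/|S|+\sum_{T\ni i,\ T\not\supseteq S}J(T)/|T|$. In particular, $\varphi(\{i\})=\phi(i)$.*
2. *If $J(T)=0$ whenever $\emptyset\ne T\cap S\ne S$, then $\phi(i)=\varphi(S)/|S|$ for all $i\in S$, and $\sum_{i\in S}\phi(i)=\varphi(S)$.*
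3. *$v(N)-v(\emptyset)=\varphi(S)+\phi_{\rm conflict}(S)+\sum_{i\in N\setminus S}\phi(i)$.*

## 4. Example on a toy function

We illustrate the invariant with $N=\{1,2,3\}$. Let $v_{\rm and}$ have AND effects $3$, $6$ and $12$ on $\{1\}$, $\{1,2\}$ and $N$, and no others. Let $v_{\rm or}(L)$ be $4$ if $L$ meets $\{1,3\}$, and $0$ otherwise. Table 2 follows the regrouping for $i=1$, starting from the marginal contributions to $u(L)=v_{\rm and}(L)-v_{\rm or}(N\setminus L)$.

*Table 2. Weight × entry at each stage.*

| Stage | $\{1\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,2,3\}$ | Sum |
|---|---|---|---|---|---|
| Start | $\frac13\times3$ | $\frac16\times9$ | $\frac16\times7$ | $\frac13\times25$ | $12$ |
| After $j=2$ | $\frac12\times3$ | $\frac16\times6$ | $\frac12\times7$ | $\frac13\times18$ | $12$ |
| After $j=3$ | $1\times3$ | $\frac12\times6$ | $\frac12\times4$ | $\frac13\times12$ | $12$ |

The last row shows the four interactions with their weights $1/|T|$. Thus $\phi(1)=12$, and similarly $\phi(2)=7$. For $S=\{1,2\}$, the total $19$ splits into $\varphi(S)=6+\frac23\cdot12=14$ and $\phi_{\rm conflict}(S)=3+\frac12\cdot4=5$.

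## 5. Conclusion

In this paper, we have derived the conflict theorem from the definitions alone. The Shapley value and the equal allocation of AND-OR interactions are the two ends of a chain of equal sums, and consecutive sums differ by a two-term regrouping. Adding the allocations over a coalition separates the shared component from the conflict.

## Appendix A. Proof of Lemma 3.1

*Proof.* Let $R\subseteq N\setminus\{i\}$ stand for the variables not yet processed, and put
$$u_R(T)=\sum_{D\subseteq T\setminus R}(-1)^{|D|}u(T\setminus D),\qquad F(R)=\sum_{T\ni i}w(|T|,|R\setminus T|)\,u_R(T).$$
The left side of (4) is $F(N\setminus\{i\})$, and the right side is $F(\emptyset)$. So it suffices to show $F(R)=F(R')$ whenever $j\in R$ and $R'=R\setminus\{j\}$.

Pair each $T\ni i$ that omits $j$ with $T'=T\cup\{j\}$. Write
$$t=|T|,\qquad r=|R'\setminus T|,\qquad a=u_R(T),\qquad b=u_R(T').$$
Since $j\notin T$, we have $u_{R'}(T)=a$. We also have $u_{R'}(T')=b-a$, since the terms with $j\notin D$ give $b$ and those with $j\in D$ give $-a$. Finally, $|R\setminus T|=r+1$ and $|R\setminus T'|=|R'\setminus T'|=r$. Hence the pair contributes
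$$w(t,r+1)\,a+w(t+1,r)\,b\quad\text{to }F(R),$$
$$w(t,r)\,a+w(t+1,r)\,(b-a)\quad\text{to }F(R').$$
These are equal by (2). ∎

## Appendix B. Proof of Theorems 3.2 & 3.3

*Proof.* Apply (4) to $u(L)=v_{\rm and}(L)-v_{\rm or}(N\setminus L)$ with the Shapley weights. By (3), the right side is $\sum_{T\ni i}J(T)/|T|$.

For the left side, put $T^*=(N\setminus T)\cup\{i\}$. Then
$$u(T)-u(T\setminus\{i\})=\big[v_{\rm and}(T)-v_{\rm and}(T\setminus\{i\})\big]+\big[v_{\rm or}(T^*)-v_{\rm or}(T^*\setminus\{i\})\big].$$
The map $T\mapsto T^*$ is an involution on the sets containing $i$. It swaps $|T|-1$ with $n-|T|$, so it preserves the weight $(|T|-1)!\,(n-|T|)!/n!$. We may therefore replace $T^*$ by $T$ in the weighted sum, which becomes (1). This proves Theorem 3.2.

For Theorem 3.3, take $w(t,r)=2^{1-t-r}$. This array satisfies (2), and $w(|T|,n-|T|)=2^{1-n}$ is constant, so the same argument applies. ∎

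## Appendix C. Proof of Theorem 3.4

*Proof.* Add the identities of Theorem 3.2 over $i\in S$. The term $J(T)/|T|$ occurs once for each element of $T\cap S$, so
$$\sum_{i\in S}\phi(i)=\sum_{T}\frac{|T\cap S|}{|T|}\,J(T).\tag{6}$$
The sets with $T\cap S=S$ give $\varphi(S)$. Among the others, those disjoint from $S$ give zero, and the rest give $\phi_{\rm conflict}(S)$. ∎

## Appendix D. Proof of Corollary 3.5

This appendix is not needed for the main theorem.

*Proof.* For part 1, split the sum in Theorem 3.2 according to whether $T\supseteq S$, and use (5). When $S=\{i\}$, the second sum is empty. Under the hypothesis of part 2, all its terms vanish, which proves part 2.

For part 3, take $u$ as in Appendix B, and let $w(t,r)$ be $1$ if $r=0$ and $0$ otherwise. This array satisfies (2). For $i\in M\subseteq N$, Lemma 3.1 on the ground set $M$ gives
$$u(M)-u(M\setminus\{i\})=\sum_{T\subseteq M,\ T\ni i}J(T).$$
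Induction on $|M|$ yields the Möbius inversion formula $u(M)-u(\emptyset)=\sum_{\emptyset\ne T\subseteq M}J(T)$. Taking $M=N$, and using (6) for the coalition $N$, we obtain
$$\sum_{i\in N}\phi(i)=\sum_TJ(T)=u(N)-u(\emptyset)=v(N)-v(\emptyset).$$
Now apply Theorem 3.4 to the terms with $i\in S$. ∎
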